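# A Short Proof of the $O(\log n\log\log n)$ Approximation for Directed Circular Arrangement

Claude

*Autonomous unpublished manuscript*

## Abstract

The directed circular arrangement problem asks for a placement of the $n$ vertices of a directed graph at equally spaced points of a circle, minimizing the total weighted clockwise length of the edges. Naor and Schwartz gave deterministic $O(\log n\log\log n)$-approximation algorithms for this problem and for directed penalized linear arrangement, with arbitrary non-negative weights and penalties. We give a short proof of both results. Opening the circle at a random point reduces the first problem to a single instance of the second. For the second, we write a linear program of polynomial size that records which vertices each edge passes over. We round it with one sweep per recursive call, analyzed by an entropy inequality. The only outside result used is that linear programs can be solved in polynomial time.

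## 1 Introduction

In the *directed circular arrangement* (DCA) problem we are given a directed graph whose edges carry non-negative weights. Its $n$ vertices must be assigned to $n$ equally spaced points of a circle. An edge costs its weight times the clockwise distance from its tail to its head, and we seek the cheapest assignment. Liberatore [12] proved that the problem is NP-hard and approximated it within $\tilde O(\sqrt n)$. Naor and Schwartz [13] improved the factor to $O(\log n\log\log n)$. We know of no better factor, and of no other proof of their theorem.

The corresponding problems on the line have a longer history, going back to the region growing technique of Leighton and Rao [11]. Seymour [15] refined this technique, and his refinement gives an $O(\log n\log\log n)$-approximation for directed feedback edge set [8]. Even et al. [7] combined it with spreading metrics to obtain the same factor for linear arrangement, and Rao and Richa [14] lowered that factor to $O(\log n)$. For undirected graphs it was lowered further to $O(\sqrt{\log n}\log\log n)$ [5, 9], and to $O(\sqrt{\log n})$ in a recent preprint [10].

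The circular problem has two additional difficulties. First, a piece of a circle is not a circle, so there is no evident recursion. Naor and Schwartz therefore pass to *directed penalized linear arrangement* (DPLA), in which an edge pointing right pays for its length and an edge pointing left pays a fixed penalty. Second, a cut must pay for the edges crossing it in both directions, at different rates. They handle this with a double spreading metric and an asymmetric form of region growing.

The main application is periodic broadcasting. A server sends its items in a cyclic order, and the length of the edge $(u,v)$ is the time that a client holding $u$ waits for $v$. The problem also models the load of a unidirectional ring network [12, 13].

## 2 Our Results

We reprove the theorem of Naor and Schwartz at full strength. For $n\ge 2$, let
$$K=12\big(1+\lceil\log_2\log_2 n\rceil\big),$$
and let $H_j=\sum_{i=1}^j 1/i$, with $H_0=0$. We give deterministic polynomial time algorithms with approximation factor $KH_{n-1}$ for DPLA and $2KH_{n-1}$ for DCA, for all non-negative weights and penalties (Theorem 6). Both factors are $O(\log n\log\log n)$. The proof simplifies each of the three stages of [13].

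**The reduction.** The original reduction removes an approximate separator, computed by the algorithm of [6]. It then invokes a structure lemma of [12] on optimal arrangements of disconnected graphs. We need neither: the whole graph, with penalty $n$, is already a suitable DPLA instance. The proof opens the circle at a random point, a device that [13, Theorem 11] uses for undirected graphs.

**The relaxation.** The program of [13] has right lengths, left lengths and a metric for every subgraph size. It has exponentially many spreading constraints, which require a separation oracle. Ours has one directed metric per vertex, and one equation per pair or triple of vertices in place of the spreading constraints. To split a set $U$, we average the metrics of its members. Counting pairs and triples shows that this average has large diameter.

**The rounding.** The analysis of [13] defines a volume function with seed values and partial edges, and proves it monotone. It then finds a good radius, discretizes it, grows a reverse sphere so as to select the smaller side, and solves a recurrence. We instead use a potential: the fractional cost of a set times, roughly, the logarithm of its *cardinality*. A cut lowers this potential by an amount that is bounded below by a cross-entropy. The bound is symmetric in the two sides and needs no seeds. One sweep therefore finds a cut that is paid for by the decrease, and the costs telescope.

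Several ideas are borrowed. The DPLA problem and the two rates charged to cut edges are from [13]. The telescoping of logarithms, and the integral that produces $\log\log n$, are Seymour's method [15] (see also [7] and [13, Lemma 5]). Bringmann et al. [3] present that method through a potential based on the logarithm of volume, and Anand [2, Section 2.2] gives a short pigeonhole proof of its region growing step. Both work with volumes of balls, and they bear only on the third stage above. Our variables and equations are a directed form of the betweenness formulations that Amaral [1] and Caprara et al. [4] use to solve layout problems exactly. Edge lengths are also measured by counting intermediate vertices in [10].

## 3 Preliminaries

Throughout, $G=(V,E)$ is a directed graph without loops on $n\ge2$ vertices, with rational weights $w(e)\ge0$. For $U\subseteq V$, let $E(U)$ be the set of edges with both ends in $U$. An *arrangement* is a bijection $f:V\to\{1,\dots,n\}$. An edge $(u,v)$ *points right* if $f(u)<f(v)$, and *points left* otherwise.

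In DCA, the cost of the edge $(u,v)$ is
$$w(u,v)\cdot\big((f(v)-f(u))\bmod n\big).$$

In DPLA, we are also given rationals $p,q\ge0$, and the cost of the edge $(u,v)$ is
$$w(u,v)\cdot\begin{cases}q\,(f(v)-f(u))&\text{if it points right,}\\ p&\text{if it points left.}\end{cases}$$

Both problems ask for an arrangement of least total cost. We write $OPT_{DCA}$ and $OPT_{DPLA}$ for the optimal values. The case $q=0$, $p=1$ of DPLA is directed feedback edge set.

**Definition 1.** A *directed metric* on $V$ is a function $d:V\times V\to\mathbb R_{\ge0}$ with $d(u,u)=0$ and $d(s,v)\le d(s,u)+d(u,v)$ for all $s,u,v\in V$.

## 4 From Circular to Penalized Linear Arrangement

The algorithm for DCA makes one call to an algorithm for DPLA.

> **CIRCLE**$(G)$
>
> 1. Compute an approximate DPLA solution $f$ for $G$, with $q=1$ and $p=n$.
> 2. Return $f$ as a circular arrangement.

**Theorem 1.** *If Step 1 uses a $\gamma$-approximation for DPLA, then **CIRCLE** is a $2\gamma$-approximation for DCA.*

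*Proof.* An edge pointing right has the same cost in both problems, and an edge pointing left has clockwise length less than $n=p$. Hence the output has DCA cost at most $\gamma\cdot OPT_{DPLA}$.

Now open an optimal circular arrangement into a line at one of its $n$ gaps, chosen uniformly. An edge of clockwise length $\ell$ passes over the chosen gap with probability $\ell/n$, and then it points left. Otherwise it points right and has length $\ell$. Its expected DPLA cost per unit weight is thus at most $n\cdot\ell/n+\ell=2\ell$. Therefore $OPT_{DPLA}\le2\cdot OPT_{DCA}$. □

## 5 Directed Penalized Linear Arrangement

From now on $p,q\ge0$ are arbitrary. We solve one linear program, and use its solution to split the vertex set recursively into a left part and a right part.

### 5.1 A Directed Betweenness Relaxation

For $u,z,v\in V$, not necessarily distinct, the variable $d_z(u,v)$ stands for the indicator of $f(u)\le f(z)<f(v)$. The variable $c(e)$ stands for the cost of the edge $e$.

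$$
\begin{aligned}
\min\quad&\sum_{e\in E}c(e)\\
\text{s.t.}\quad&d_z\text{ is a directed metric on }V&&\forall z\in V&&(1)\\
&\sum_{(u,z,v)\,:\,\{u,z,v\}=T}d_z(u,v)=1&&\forall T\subseteq V,\ |T|\in\{2,3\}&&(2)\\
&c(u,v)\ge w(u,v)\Big(q\sum_{z'\in V}d_{z'}(u,v)+p\,d_z(v,u)\Big)&&\forall(u,v)\in E,\ z\in V&&(3)
\end{aligned}
$$

This linear program has $O(n^3)$ variables and $O(n^4)$ constraints. Let $\tau$ be its optimal value.

**Lemma 2.** $\tau\le OPT_{DPLA}$.

*Proof.* Given an arrangement $f$, give every variable its intended value.

If $f(s)\le f(z)<f(v)$, then each $u$ satisfies $f(s)\le f(z)<f(u)$ or $f(u)\le f(z)<f(v)$. This is the triangle inequality, so (1) holds.

In (2), exactly one term is nonzero. If $|T|=3$, it comes from listing $T$ from left to right. If $T=\{a,b\}$ with $f(a)<f(b)$, it comes from $(a,a,b)$.

If $(u,v)$ points right, the sum in (3) is $f(v)-f(u)$ and $d_z(v,u)=0$. If it points left, the sum is $0$ and $d_z(v,u)\le1$. So (3) holds, and the objective equals the cost of $f$. □

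### 5.2 Region Growing in One Sweep

Fix an optimal solution of the program, and a set $U\subseteq V$ of size $k\ge2$.

#### 5.2.1 The Average Metric

Let
$$d_U=\frac1k\sum_{z\in U}d_z .$$
As an average of directed metrics, $d_U$ is a directed metric.

**Lemma 3.** *There are $s,t\in U$ with $d_U(s,t)>1/6$.*

*Proof.* Sum (2) over all $T\subseteq U$ of size two or three. Since the terms $d_z(u,u)$ vanish, we obtain
$$k\sum_{u,v\in U,\ u\ne v}d_U(u,v)=\binom k2+\binom k3=\frac{(k+1)k(k-1)}6 .$$
The mean of $d_U(u,v)$ over these $k(k-1)$ ordered pairs is therefore $(k+1)/(6k)>1/6$. □

Fix such $s$ and $t$. For $0\le r\le1/6$, let
$$L_r=\{v\in U: d_U(s,v)\le r\},\qquad R_r=U\setminus L_r .$$
Both sets are nonempty, since $s\in L_r$ and $t\in R_r$. We intend to place $L_r$ immediately to the left of $R_r$, so the following charges bound the costs of the edges between them.

**Definition 2.** The *charge* of an edge $e\in E(U)$ at radius $r$ is
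$$C_e(r)=\begin{cases}qk\,w(e)&\text{if $e$ goes from $L_r$ to $R_r$,}\\ p\,w(e)&\text{if $e$ goes from $R_r$ to $L_r$,}\\0&\text{otherwise.}\end{cases}$$
The charge of the cut is $C(r)=\sum_{e\in E(U)}C_e(r)$.

**Lemma 4.** *Every $e\in E(U)$ satisfies $\int_0^{1/6}C_e(r)\,dr\le c(e)$.*

*Proof.* The edge $e=(u,v)$ goes from $L_r$ to $R_r$ exactly when $d_U(s,u)\le r<d_U(s,v)$. By the triangle inequality, these radii form an interval of length at most $d_U(u,v)$. Likewise, it goes from $R_r$ to $L_r$ on an interval of length at most $d_U(v,u)$. So the integral is at most
$$w(e)\Big(q\sum_{z\in U}d_z(u,v)+\frac pk\sum_{z\in U}d_z(v,u)\Big).$$
Averaging (3) over $z\in U$ shows that this is at most $c(e)$. □

#### 5.2.2 Finding a Cheap Cut

**Definition 3.** The *potential* of a nonempty set $S\subseteq V$ is
$$\Phi(S)=H_{|S|-1}\sum_{e\in E(S)}c(e).$$

**Lemma 5.** *Some $r\in[0,1/6]$ satisfies*
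$$C(r)\le K\big(\Phi(U)-\Phi(L_r)-\Phi(R_r)\big).\tag{4}$$

*Proof.* For a radius $r$, put $\alpha_r=H_{k-1}-H_{|L_r|-1}$ and $\beta_r=H_{k-1}-H_{|R_r|-1}$. Then
$$\Phi(U)-\Phi(L_r)-\Phi(R_r)\ \ge\ \alpha_r\int_0^rC(\rho)\,d\rho+\beta_r\int_r^{1/6}C(\rho)\,d\rho.\tag{5}$$
This follows from Lemma 4, one edge at a time:

- An edge inside $L_r$ adds $\alpha_rc(e)$ to the left side, and has no charge at radii above $r$.
- An edge inside $R_r$ adds $\beta_rc(e)$, and has no charge at radii below $r$.
- An edge between the two sets adds $H_{k-1}c(e)\ge\max\{\alpha_r,\beta_r\}\,c(e)$.

Next we bound the two coefficients. Let $\lambda=|L_r|/k$. The sum $\alpha_r=\sum_{i=|L_r|}^{k-1}1/i$ is nonempty, so it is at least $1/n$. Comparison with $\int dx/x$ shows that it is also at least $\ln\frac1\lambda$. In the same way, $\beta_r$ is at least $1/n$ and at least $\ln\frac1{1-\lambda}$. For fixed $y\in(0,1)$, the cross-entropy $y\ln\frac1\lambda+(1-y)\ln\frac1{1-\lambda}$ is convex in $\lambda$ and has zero derivative at $\lambda=y$, so it is smallest there. Hence, for every $r$ and every $y\in(0,1)$,
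$$\alpha_ry+\beta_r(1-y)\ \ge\ \psi(y):=\max\Big\{\frac1n,\ \ y\ln\frac1y+(1-y)\ln\frac1{1-y}\Big\}.\tag{6}$$

Suppose that (4) fails for every $r$. By (5), $C$ is then a positive step function. Let
$$A=\int_0^{1/6}C(\rho)\,d\rho,\qquad y(r)=\frac1A\int_0^rC(\rho)\,d\rho .$$
The function $y(r)$ is continuous and piecewise linear, and it increases from $0$ to $1$. By (5) and (6), at all but finitely many radii,
$$y'(r)=\frac{C(r)}A>K\Big(\alpha_r\,y(r)+\beta_r\big(1-y(r)\big)\Big)\ge K\psi\big(y(r)\big).$$
Divide by $\psi(y(r))$ and integrate. Since $\psi(y)=\psi(1-y)$, we get
$$\frac K6<\int_0^1\frac{dy}{\psi(y)}\le2\Big(\int_0^{1/n}n\,dy+\int_{1/n}^{1/2}\frac{dy}{y\ln(1/y)}\Big)=2\big(1+\ln\log_2n\big).$$
This contradicts $K=12(1+\lceil\log_2\log_2n\rceil)$. □

### 5.3 The Approximation Algorithm

We solve the linear program once, and then call the following procedure with $U=V$.

> **LINE**$(U)$
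>
> 1. If $|U|=1$, return its only vertex.
> 2. Compute $d_U$, and choose $s,t\in U$ maximizing $d_U(s,t)$.
> 3. Among the cuts $(L_r,R_r)$ with $0\le r\le1/6$, find one that satisfies (4).
> 4. Return **LINE**$(L_r)$ followed by **LINE**$(R_r)$.

**Theorem 6.** *For all non-negative rational weights and all rational $p,q\ge0$, the above algorithm is a deterministic polynomial time $KH_{n-1}$-approximation for DPLA. With it as a subroutine, **CIRCLE** is a deterministic polynomial time $2KH_{n-1}$-approximation for DCA. Both factors are $O(\log n\log\log n)$.*

*Proof.* Step 3 succeeds by Lemmas 3 and 5. It examines at most $k-1$ distinct cuts, obtained by sorting $U$ according to $d_U(s,\cdot)$. For each cut it compares two rationals of polynomial bit length. There are $n-1$ splits in all, so the running time is polynomial.

We show by induction on $k=|U|$ that the edges of $E(U)$ cost at most $K\Phi(U)$ in the order returned by **LINE**$(U)$. For $k=1$ there are no such edges. For $k\ge2$, an edge from $L_r$ to $R_r$ points right and has length less than $k$, while an edge from $R_r$ to $L_r$ points left. Together these edges cost at most $C(r)$. Concatenation does not change the cost of an edge inside either part. By induction and (4), the total is at most
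$$C(r)+K\Phi(L_r)+K\Phi(R_r)\le K\Phi(U).$$

For $U=V$, Lemma 2 bounds the cost by
$$K\Phi(V)=KH_{n-1}\,\tau\le KH_{n-1}\cdot OPT_{DPLA}.$$
The statement for DCA follows from Theorem 1. Finally, $H_{n-1}\le1+\ln n$ and $K=O(\log\log n)$. □
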